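# State Abstraction for Subroutines That Remember

Claude

*Autonomous unpublished manuscript*

## Abstract

A subroutine in a hierarchical agent should be able to act well while knowing little about the program that calls it. This paper determines how little. Suppose that a subroutine shares one $k$-valued register with its caller, keeps any amount of private state, and is called $r\ge2$ times. We show that the worst-case number of calling contexts it must distinguish, in order to come within $\varepsilon$ of *hierarchical optimality*, is a tower of exactly $2r-2$ exponentials with $\Theta_k(\varepsilon^{-(k-1)/2})$ on top. The upper bound is independent of the size of the environment, and its abstractions transfer from one caller to another. The lower bound uses the register only once. Under discounting, a tower of the same height arises with no register at all. The number of samples per action needed to learn a reusable subroutine is a tower one level lower, and partial observability adds exactly one level to the number of contexts. Finally, for a subroutine with $n$ private states, about $\frac12\log^* n$ calls through a one-bit interface suffice to produce an essentially arbitrary exit value function.

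## Introduction

Dividing a task is useful because each part can be done in ignorance of most of the others. Consider a dispatcher who sends a taxi to a garage and gets back a single bit: the taxi is roadworthy or it is not. The garage has its own affairs, such as its stock of parts, and the dispatcher has a book of reservations. The garage may need to know how urgent the repair is, but one would not expect it to need the reservation book. Nor would one expect this to change because the taxi will be back next week.

Andre and Russell (2002) made this expectation the basis of state abstraction in their language ALisp. Dietterich (2000) had obtained compact subroutines by ignoring the calling context, at some cost in optimality. Andre and Russell added a third component to the value function, the *exit value*, and gave conditions under which an abstraction remains safe for hierarchical optimality. Their key condition requires the subroutine to receive enough of the context to determine its policy. They left it to the programmer to decide how much is enough. The benefit of the approach therefore rests on a quantitative question: *does a narrow interface guarantee that a small amount of context suffices?*

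The answer is known to be yes for a subroutine that leaves nothing behind except one of $k$ exit states. The caller need only supply $k$ exit values. This idea underlies macro-actions and policy caches (Hauskrecht *et al.* 1998; Parr 1998), the separator sets of Marthi, Russell, and Andre (2006), the exit profiles of Wen *et al.* (2020), and recursive Q-learning (Hahn *et al.* 2022). The garage, however, remembers: a part used today is unavailable next week. These methods must count its stock as part of the exit state, although the dispatcher never reads it. The context then contains a number for every private state of the subroutine.

There are reasons to hope for much better. A deterministic module can be summarized by its best reward for each sequence of interface values, however large its private state. This is the principle of factored planning (Amir & Engelhardt 2003; Brafman & Domshlak 2006). Independent Markov chains competing for time can be summarized by one number each (Gittins 1979). For modules with both chance and choice, there are methods that assume an additive approximation of the value function (Guestrin & Gordon 2002), and constant-factor guarantees for selection problems (Chawla, Christou, & Dang 2025). We know of no earlier result that determines the context needed for near-optimality.

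Our first contribution is a safe abstraction whose size depends only on the width of the interface, the number of calls, and the accuracy. Each side derives its part from its own model. Our second and main contribution is a matching lower bound: *every additional call costs two exponentials*. With a Boolean interface, one call needs polynomially many contexts in $1/\varepsilon$, whereas two calls need $2^{2^{\Theta(1/\sqrt\varepsilon)}}$. We obtain corresponding results for transfer, function approximation, and partial observability, three of the directions that Andre and Russell left open. Table 1 summarizes the bounds.

| Quantity | Worst case | Source |
|---|---|---|
| Contexts, one call | polynomial in $1/\varepsilon$ | earlier work |
| Contexts, $r\ge2$ calls | $T_{2r-2}(\Theta(\varepsilon^{-(k-1)/2}))$ | Theorems 1, 2 |
| Samples per action for reuse, $r\ge2$ (leading factor) | $T_{2r-3}(\Theta(\varepsilon^{-(k-1)/2}))$ | Theorem 4 |
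| Contexts, $r\ge1$ calls, partial observability | $T_{2r-1}(\varepsilon^{-\Theta(1)})$ | Theorem 5 |

Table 1: The cost of $\varepsilon$-optimality for a fixed interface of $k\ge2$ values. $T_i$ is a tower of $i$ exponentials. Only in the last row do the constants depend on $r$.

Several of our tools come from elsewhere. The nested tables in the upper bound resemble the types used in logic, where towers also arise (Frick & Grohe 2004). The lower bound adapts repeated fingerprinting from interactive authentication (Gemmell & Naor 1993; Naor, Segev, & Smith 2008), and ends with the standard one-way bound for the index function (Kremer, Nisan, & Ron 1999). For partial observability we use the change of measure of Witsenhausen (1988).

We begin with background and a model of programs with private state. We then decompose the exit value to obtain the upper bound, and show that the bound cannot be improved. The last two results concern learning and partial observability. All proofs are given in the appendix.

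## Background

An ALisp program is a Lisp program with *choice points*, executed in a Markov decision process (MDP). A *completion* is a rule for making the choices. It is *hierarchically optimal* if no completion earns more expected reward, even with access to the entire state of the machine and the environment. It is *$\varepsilon$-optimal* if it falls short of this by at most $\varepsilon$.

Andre and Russell write the value of a choice as $Q_r+Q_c+Q_e$. The three terms cover the chosen action, the remainder of the current call, and everything after that call returns. The first two are local to the call, so the context enters through $Q_e$.

Logarithms are in base 2, and $[k]=\{1,\dots,k\}$. Let $T_0(u)=u$ and $T_{i+1}(u)=2^{T_i(u)}$, and let $\log^*n$ be the least $i$ with $T_i(1)\ge n$. The positive constants $c_k$, $C_k$, and $\bar\varepsilon_k$ depend only on $k$ and may differ between theorems.

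## Programs with private state

We cut a program into two *sides*. One is a subroutine $h$ together with everything it calls. The other, the *caller*, is the rest of the program. They share a register with $k$ values, which stands for arguments, return values, and shared environment variables together.

Every other variable is *private* to one side. It changes only while that side is running, and has no effect on the other side's transitions, rewards, or available choices. Privacy restricts the dynamics only: a hierarchically optimal completion may consult both sides.

An *$(r,k)$-program* calls $h$ exactly $r$ times. Execution begins in a fixed state and consists of $2r+1$ *turns*, numbered backwards from $2r+1$ to $1$. Odd turns belong to the caller and even turns to $h$, so the first call is turn $2r$.

Let $X_j$ be the finite set of private states in which the side that moves in turn $j$ can begin that turn. The sets $X_0$ and $X_{-1}$ contain the final states of the two sides. Turn $j$ is a finite acyclic MDP with entry states $(x,\sigma)\in X_j\times[k]$ and exit states $(x',\tau)\in X_{j-2}\times[k]$. Meanwhile, the other side waits in a state $y\in X_{j-1}$. Rewards are nonnegative and sum to at most 1 along any path within a turn. There is no discounting unless we say so, and no limit on the number of states or the length of a turn.

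The hierarchically optimal values satisfy $V_0=0$ and

$$V_j(x,\sigma,y)=\max_\mu E_\mu\big[R+V_{j-1}(y,\tau,x')\big].\tag{1}$$

Here $\mu$ ranges over policies for turn $j$ started at $(x,\sigma)$, the reward of the turn is $R$, and its exit state is $(x',\tau)$. In a turn of $h$, the first term corresponds to $Q_r+Q_c$ and the second to $Q_e$.

**Definition 1 (Context size)** *A completion uses $N$ contexts if each call of $h$ is given one of $N$ labels, and the choices of $h$ depend only on its labels and its own history. $N(r,k,\varepsilon)$ is the least $N$ such that every $(r,k)$-program has an $\varepsilon$-optimal completion using $N$ contexts.*

The definition is deliberately generous. A label may be computed from the entire history of both sides, the caller's choices are unrestricted, and the sides may share random bits. A lower bound on $N$ therefore applies to the external features in an ALisp annotation, to extra arguments, and to the number of specialized copies of the subroutine.

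## Value Function Decomposition

Equation 1 shows the difficulty. The exit value depends on the private state $x'$ in which the moving side leaves itself, so the waiting side cannot describe itself by $k$ numbers. It can, however, report what it would achieve against each possible *description* of its partner. Such a description covers fewer turns, so this recursion ends.

Let $Z_{-1}$ be a singleton, let $Z_0$ contain only the zero table, and let $z_{-1}$ and $z_0$ be the constant maps into these sets. For $j\ge1$, the set $Z_j$ will be a fixed finite collection of tables $[k]\times Z_{j-1}\to[0,j]$. The *profile* of a state $x\in X_j$ is the table

$$F_j[x](\sigma,L)=\max_\mu E_\mu\big[R+L(\tau,z_{j-2}(x'))\big],\qquad \sigma\in[k],\ L\in Z_{j-1}.\tag{2}$$

Its *label* $z_j(x)$ is a member of $Z_j$ nearest to $F_j[x]$ in the maximum norm. Equation 2 refers only to the model of the side that owns $x$.

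In the *labeled completion*, the side moving in turn $j$ receives $L=z_{j-1}(y)$ and follows a policy that attains the maximum in Equation 2.

**Theorem 1 (Safe abstraction)** *Let $k\ge2$ and $0<\varepsilon\le1$. There are sets $Z_j$, depending only on $k$ and $\varepsilon$, with $|Z_1|\le(1+4/\varepsilon)^k$ and*

$$|Z_j|\le T_{j-1}\big(C_k\,\varepsilon^{-(k-1)/2}\big)\qquad(j\ge2),$$

*such that, in every $(r,k)$-program, the labeled completion is $\varepsilon$-optimal from every joint state at the start of a turn.*

Thus a finite safe abstraction always exists and needs no annotations. It is also safe to transfer. If the caller is replaced, the labels and policies of $h$ stay as they are, and the guarantee holds for the new program.

## Limits of State Abstraction

Tables indexed by tables look wasteful, since the whole exchange between the sides is a sequence of $2r$ register values. To see why they are needed, we build programs that test whether the two sides hold the same large index, while passing almost nothing between them.

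**Definition 2 (Matched family)** *A matched family at level $j$, with size $n$ and gap $g$, consists of states $a_1,\dots,a_n\in X_j$ and $b_1,\dots,b_n\in X_{j-1}$ such that, for every $\sigma$,*

$$V_j(a_i,\sigma,b_i)=1,\qquad V_j(a_i,\sigma,b_{i'})\le1-g\quad(i\ne i').$$

Given such a family and a nonempty set $S\subseteq[n]$, we can add two states.

- In $\mathrm{choose}(S)\in X_j$, the agent picks some $i\in S$ and continues the turn from $a_i$.
- In $\mathrm{draw}(S)\in X_{j+1}$, the turn is one random step to $b_i$, with $i$ uniform in $S$. It earns nothing and writes a constant to the register.

If one side draws from $S$ and the other then chooses from $S'$, the indices can be made to match exactly when the draw lies in $S'$. There are exponentially many nearly disjoint sets, so one more turn gives an exponentially larger matched family with nearly the same gap. The register plays no part in this. The agent itself carries the information across, because it is rewarded for doing so. Figure 1 shows the resulting program.

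```
(defun root ()
  (action 'draw-root)
  (call h 1)
  (loop for i from 2 to r do
        (choice root-pick ...)
        (action 'draw-root)
        (call h i))
  (action 'score))
(defun h (i)
  (when (= i 1) (action 'draw-h))
  (choice h-pick ...)
  (cond ((= i r) (action 'emit))
        ((> i 1) (action 'draw-h))))
```

Figure 1: The program behind Theorem 2. The argument `i` only counts calls. Each `draw` and each choice affects the private state of its own side. The only information placed in the register is written by `emit` and read by `score`.

**Theorem 2 (Two exponentials per call)** *For all $k\ge2$, $r\ge2$, and $0<\varepsilon\le\bar\varepsilon_k$,*

$$T_{2r-2}\big(c_k\,\varepsilon^{-(k-1)/2}\big)\ \le\ N(r,k,\varepsilon)\ \le\ T_{2r-2}\big(C_k\,\varepsilon^{-(k-1)/2}\big).$$

*The lower bound holds even if the register is constant until the last call returns, and every choice after the first call is made with full information.*

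In this example, the caller's state at the first call is a long list of Boolean features. None of them affects the dynamics or rewards of $h$, and $Q_r=Q_c=0$ throughout that call. Nevertheless, any annotation that permits $\varepsilon$-optimal behavior must include at least a third of them.

With discounting, the duration of a call can take the place of its return value. As in ALisp, we count time in primitive actions.

**Corollary 1 (No interface)** *Let $r\ge2$, $0<\beta<1$, and $\kappa=\beta^{2r}(1-\beta)/2$. For $0<\varepsilon\le\kappa\bar\varepsilon_2$, there is an $(r,1)$-program with discount factor $\beta$ in which every $\varepsilon$-optimal completion uses at least $T_{2r-2}(c_2\sqrt{\kappa/\varepsilon})$ contexts.*

### Arbitrary exit values

One might hope to escape Theorem 2 by accepting a large error, or by replacing tables with function approximation. Neither helps in general, because a few calls are enough to make the exit value an arbitrary function.

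**Theorem 3 (Universality)** *Let $1/\delta\ge2$ be an integer, let $Y$ be finite, and let $U:[n]\times Y\to[0,1]$ be any function. There is an $(r,2)$-program with $r\le\frac12\log^*n+O(\log(1/\delta))$, with $[n]\subseteq X_{2r-2}$ and $Y\subseteq X_{2r-1}$, whose exit values after the first call satisfy*

$$|V_{2r-1}(y,\sigma,x)-U(x,y)|\le\delta\qquad(x\in[n],\ y\in Y).$$

*Its total reward is always 0 or 1, and its number of states and transitions is polynomial in $n$, $|Y|$, and $1/\delta$.*

**Corollary 2** *For every $n$, there are programs with a one-bit register and the following properties.*

1. *For $\delta$ as above, there is one with at most $\frac12\log^*n+O(\log(1/\delta))$ calls in which $h$ has $O_\delta(n)$ private states between calls, the optimal value is 1, and every completion using $2^n$ contexts has value at most $2\delta$.*
2. *If $n$ is a power of two, there is one with at most $\frac12\log^*n+O(1)$ calls and $O(n)$ private states per side between turns, in which any approximation $\sum_{i=1}^d f_i(x)g_i(y)$ of the exit value with uniform error $1/8$ has $d\ge3n/4-1$.*

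The first part says that the number of *bits* of context must be proportional to the number of private states. This is roughly the cost of passing one exit value for each private state, as if the interface were as wide as the subroutine's whole memory.

## Learning a reusable subroutine

Abstraction is meant to speed up learning and to let skills be reused. Suppose the states and rewards of $h$ are known, and a simulator supplies independent next states for any of its state-action pairs. After sampling, the learner outputs a rule that maps the model of a caller to a completion. The rule is *$\varepsilon$-reusable* if its completion is $\varepsilon$-optimal for every caller. As in reward-free learning (Jin *et al.* 2020), the guarantee must hold for all callers at once, so that a caller may be designed after the learning is over.

Our algorithm draws $M$ samples for each pair and evaluates Equation 2 in the empirical model of $h$. Let $n_h$ be the number of pairs over all $r$ calls, and let $H$ bound the number of steps in a call.

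**Theorem 4 (Cost of reuse)** *Let $k\ge2$, $r\ge2$, $0<\varepsilon\le\bar\varepsilon_k$, and $0<\delta<1$.*

1. *The algorithm, run with accuracy $\varepsilon/3$, returns an $\varepsilon$-reusable rule with probability at least $1-\delta$, for some*
$$M=O\Big(\frac{r^4H^2}{\varepsilon^2}\Big[T_{2r-3}\big(C_k\varepsilon^{-(k-1)/2}\big)+\log\frac{n_h}{\delta}\Big]\Big).$$
2. *Any learner that returns an $\varepsilon$-reusable rule with probability greater than $1/2$ needs $T_{2r-3}(c_k\varepsilon^{-(k-1)/2})$ samples in the worst case. This holds even if only two state-action pairs are unknown and the completions may use full information.*

For a subroutine called once, the same algorithm has $k\log(1/\varepsilon)$ in place of the tower. The second part places no restriction on how the learner represents what it has learned.

## Partial Observability

Now let the private states and the register be hidden. Each step emits an observation from a finite set, jointly with the moving side's transition. A side's observations reveal its available choices and the end of its turn, but need reveal nothing else. A hierarchically optimal completion may use all past observations of both sides.

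In Definition 1, a history now consists of choices and observations. Write $N^{\rm hid}(r,k,\varepsilon)$ for the resulting worst-case context size.

It is not obvious that this quantity is finite, since an observation made by one side can change the agent's belief about every hidden variable of the other. We handle this by cutting the register and feeding each side random inputs. The dependence between the sides then appears only in a final payoff of bounded dimension.

**Theorem 5 (One more exponential)** *Fix $k\ge2$ and $r\ge1$. For all sufficiently small $\varepsilon$,*

$$T_{2r-1}\big(c_k\,\varepsilon^{-(k-1)/2}\big)\ \le\ N^{\rm hid}(r,k,\varepsilon)\ \le\ T_{2r-1}\big(\varepsilon^{-(2k^{2r}+1)}\big).$$

In particular, a subroutine that is called once and returns one hidden bit can need $2^{\Omega(1/\sqrt\varepsilon)}$ contexts. Passing one exit value per register value no longer suffices.

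## Discussion and Future Work

We have determined how much context a subroutine needs for near-optimal behavior, as a function of its interface. The width of the interface controls only the polynomial at the top of a tower. The height is set by the number of times control passes back and forth while private state survives. For the designer of a partial program, a narrow interface is therefore no evidence by itself that a compact safe annotation exists. The lifetime of private state matters as well.

Several questions remain.

- *Favorable environments.* Our lower bounds are worst-case constructions, and an environment must itself be large in order to need a large abstraction. It would be useful to find natural conditions on the private dynamics under which the tower collapses.
- *Many subroutines.* We have studied one cut through a program. The best way to share an error budget among all the cuts of a deep hierarchy is open.
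- *Hidden registers.* Theorem 5 fixes the height of the tower, but not the degree of the polynomial on top.
- *Exploration.* The algorithm of Theorem 4 uses a simulator. Learning a reusable subroutine from ordinary executions also requires reaching the states that future callers will make important.

## Appendix: Proofs

### Proof of Theorem 1

The following lemma allows an arbitrary terminal payoff $V_0$ in Equation 1.

**Lemma 1** *Let $\pi$ be a completion that assigns a policy for turn $j$ to each $(x,\sigma,y)$. Suppose that functions $W_j$ and numbers $e_j$ satisfy $|W_0-V_0|\le e_0$ and, for $j\ge1$,*

$$\max_\mu E_\mu[R+W_{j-1}(y,\tau,x')]-e_j\ \le\ W_j(x,\sigma,y)\ \le\ E_\pi[R+W_{j-1}(y,\tau,x')]+e_j.$$

*Then the value $V^\pi_j$ of $\pi$ is at least $V_j-2\sum_{i\le j}e_i$ everywhere.*

*Proof.* By induction on $j$, the left inequality gives $V_j\le W_j+\sum_{i\le j}e_i$, and the right one gives $V_j^\pi\ge W_j-\sum_{i\le j}e_i$. ∎

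Put $\eta_j=\varepsilon/2^{j+1}$. Every profile $F_j[x]$ has entries in $[0,j]$. We will choose $Z_j$ so that each possible profile is within $\eta_j$ of a member. Define

$$W_j(x,\sigma,y)=z_j(x)\big(\sigma,z_{j-1}(y)\big).$$

With $L=z_{j-1}(y)$, the exit reward in Equation 2 is exactly $W_{j-1}(y,\tau,x')$. Lemma 1 therefore applies to the labeled completion with $e_0=0$ and $e_j=\eta_j$. The loss is at most $2\sum_{j\ge1}\eta_j=\varepsilon$.

For $j\ne2$, let $Z_j$ contain all tables whose entries are multiples of $\eta_j$ in $[0,j]$. This gives the stated bound on $|Z_1|$, and

$$\log|Z_j|\le\lambda_j|Z_{j-1}|,\qquad \lambda_j=k\big(2j+1+\log(1/\varepsilon)\big).$$

For $j=2$ we use a theorem of Bronshtein (1976). *For each $d\ge1$ there is a constant $D_d$ such that, for $0<\eta\le1$, the convex 1-Lipschitz functions from $[-1,1]^d$ to $[-2,2]$ can be covered by $2^{D_d\eta^{-d/2}}$ balls of radius $\eta$ in the supremum norm.*

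A member of $Z_1$ is a vector $v\in[0,1]^k$, and

$$F_2[x](\sigma,v)=v_k+\max_\mu E_\mu[R+v_\tau-v_k].$$

The maximum is a convex 1-Lipschitz function of $(v_i-v_k)_{i<k}\in[-1,1]^{k-1}$, with values in $[-2,2]$. Form $Z_2$ by substituting a center of an $\eta_2$-cover for this maximum, separately for each $\sigma$, and clipping the entries to $[0,2]$. Then $\log|Z_2|\le kD_{k-1}\eta_2^{-(k-1)/2}$.

Let $u=C_k\varepsilon^{-(k-1)/2}$. Since $u\ge C_k\varepsilon^{-1/2}$, a sufficiently large $C_k$ ensures that $\log|Z_1|$ and $\log|Z_2|$ are at most $u/2$, and that $2\lambda_j\le2^{(u+j-3)/2}$ for all $j\ge3$.

We claim that $\log|Z_j|\le\frac12T_{j-2}(u)$ for $j\ge2$. This holds for $j=2$. For $j\ge3$, put $t=T_{j-3}(u)\ge u+j-3$. By induction,

$$\log|Z_j|\le\lambda_j2^{t/2}\le\tfrac12\,2^t=\tfrac12T_{j-2}(u).$$

Hence $|Z_j|\le T_{j-1}(u)$. ∎

### Growing a matched family

The next two lemmas use only Equation 1, so they too allow any terminal payoff.

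**Lemma 2** *Let $1/\gamma\ge2$ be an integer. A matched family at level $j$ with size $n\ge8/\gamma$ and gap $g$ yields one at level $j+1$ with size at least $2^{\gamma^2n/16}$ and gap $(1-\gamma)g$.*

*Proof.* The value $V_j(\mathrm{choose}(S'),\sigma,b_i)$ is 1 if $i\in S'$, and at most $1-g$ otherwise. Therefore

$$V_{j+1}\big(\mathrm{draw}(S),\sigma,\mathrm{choose}(S')\big)\le1-g\,\frac{|S\setminus S'|}{|S|},\tag{3}$$

and the value is 1 when $S=S'$.

Put $q=8/\gamma$ and $\ell=\lfloor n/q\rfloor\ge\gamma n/16$, and regard $[\ell]\times[q]$ as a subset of $[n]$. By the Chernoff bound, a uniform word in $[q]^\ell$ agrees with a given word in at least $\gamma\ell$ positions with probability at most $(e/(q\gamma))^{\gamma\ell}\le2^{-\gamma\ell}$. Greedy selection thus gives at least $2^{\gamma\ell}$ words, any two of which agree in fewer than $\gamma\ell$ positions.

For each selected word $w$, let $S_w=\{(s,w_s):s\in[\ell]\}$. By Equation 3, the states $\mathrm{draw}(S_w)$ and $\mathrm{choose}(S_w)$ form the required family. ∎

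**Lemma 3** *Let $1/\delta\ge2$ be an integer and let $u\ge4+\log(1/\delta)$. A matched family at level $j$ with size at least $256u/\delta^2$ and gap $g$ yields, for every $i\ge0$, one at level $j+i$ with size at least $256\,T_i(u)$ and gap $(1-\delta)g$.*

*Proof.* Apply Lemma 2 successively with $\gamma_i=\delta/2^{i+1}$, for $i=0,1,\dots$. The gap remains at least $(1-\sum_i\gamma_i)g=(1-\delta)g$.

Write $t_i=T_i(u)\ge u+i$. We show that the size after $i$ steps is at least $64t_i/\gamma_i^2$. This holds for $i=0$. If it holds for $i$, then Lemma 2 applies, and the next size is at least $2^{4t_i}=2^{3t_i}t_{i+1}$. The induction closes because $2^{3t_i}\ge2^{2i+10}/\delta^2=64/\gamma_{i+1}^2$. ∎

### Proof of Theorem 2

The upper bound follows from Theorem 1, since $h$ receives labels from $Z_1,Z_3,\dots,Z_{2r-1}$. For the lower bound we build a program from its last turn backwards.

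*The last two turns.* Let $m=\lfloor(16\varepsilon)^{-1/2}\rfloor$. Our indices are the probability vectors $p$ on $[k]$ whose coordinates are multiples of $1/m$. There are at least $m^{k-1}/(k-1)!$ of them.

In state $a_p\in X_2$, the subroutine earns $\frac12(1-\|p\|_2^2)$ and writes a value $\tau$ drawn from $p$. In state $b_p\in X_1$, the caller earns the quadratic score $1-\frac12\|\mathbf 1_\tau-p\|_2^2$ (Brier 1950), where $\mathbf 1_\tau$ is the $\tau$th unit vector. Both rewards lie in $[0,1]$. Expanding the square gives

$$V_2(a_p,\sigma,b_{p'})=1-\tfrac12\|p-p'\|_2^2.\tag{4}$$

Distinct indices differ in at least two coordinates, so this is a matched family with gap $1/m^2\ge16\varepsilon$.

*The middle turns.* Put $u=m^{k-1}/(1024\,(k-1)!)$. For small $\varepsilon$ we have $u\ge5$ and $u\ge c_k\varepsilon^{-(k-1)/2}$. Lemma 3 with $\delta=1/2$ gives a family at level $2r-1$ with gap $8\varepsilon$. Index some of its members by $[n]\times\{0,1\}$, where $n=\lceil T_{2r-3}(u)\rceil$. For $w\in\{0,1\}^n$, let $S_w=\{(s,w_s):s\in[n]\}$.

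*The first two turns.* The caller draws $w$ uniformly, writes a constant to the register, and waits in $\mathrm{choose}(S_w)$. In its first call, $h$ draws $s\in[n]$ uniformly, chooses a bit $c$, writes a constant, and ends in $b_{(s,c)}$. The optimal value from that point is 1 if $c=w_s$, and at most $1-8\varepsilon$ otherwise. The optimal value of the program is thus 1, and any $\varepsilon$-optimal completion has $\Pr(c\ne w_s)\le1/8$.

Let $\Lambda$ be the label of the first call, and let $\rho$ contain the completion's random bits. Then $c$ is a function of $(\Lambda,\rho,s)$, and $s$ is independent of $(w,\Lambda,\rho)$. Write $\mathrm{Ent}$ for entropy and $\mathrm{Ent}_2$ for the binary entropy function. Subadditivity, Fano's inequality, and concavity give

$$\log N\ge I(w;\Lambda\mid\rho)\ge n-\sum_{s=1}^n\mathrm{Ent}(w_s\mid\Lambda,\rho)\ge n\big(1-\mathrm{Ent}_2(1/8)\big)\ge n/3.$$

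Finally, induction on $i$ shows that

$$T_i(u)\ge T_i(u/2)^2\ge2^{u/2}\,T_i(u/2)\qquad(i\ge1).\tag{5}$$

Hence $\log N\ge T_{2r-3}(u/2)$, which is the claim after halving $c_k$. ∎

### Proof of Corollary 1

Take the preceding program with $k=2$ and accuracy $\varepsilon/\kappa$, and identify each probability vector with its first coordinate. Let $p$ and $p'$ be the final indices of $h$ and the caller. By Equation 4, every completion has value $1-E(p-p')^2$.

Each of the turns $2r+1,\dots,3$ contains one primitive action, so turn 3 acts at time $2r-2$. Remove the register, and replace the rewards and the last two turns as follows.

- The draw in turn 3 that selects $p'$ earns $\beta^3(1-p')+\frac12\beta^2(1-\beta)(1-p'^2)$.
- Once $p$ is chosen in turn 2, one action earns $\frac12\beta(1-\beta)(1-p^2)$. With probability $1-p$, one idle action follows.
- The single action of turn 1 earns $p'$.

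All these rewards lie in $[0,1]$. The last has expected present value $\beta^{2r+1}p'+2\kappa pp'$. Adding the other two gives the discounted value

$$\beta^{2r+1}+2\kappa-\kappa\,E(p-p')^2.$$

Every completion's loss is therefore $\kappa$ times its loss in the original program, and the lower bound of Theorem 2 applies. ∎

### Proofs of Theorem 3 and Corollary 2

Let $u=4+\log(1/\delta)$, and let $m=O(\log(1/\delta))$ be the least integer with $2^m\ge256u/\delta^2$. Give each side an $m$-bit index. In the last $m$ calls, $h$ returns its index one bit at a time. The caller earns 1 at the end if all the bits agree with its own. This is a matched family at level $2m$ with gap 1.

Apply the steps of Lemma 3 until the size first reaches $n$, and keep $n$ members. This takes at most $\log^*n$ steps and leaves a gap of $1-\delta$. If the level is even, add one more level using singleton sets, which by Equation 3 preserves the size and the gap. Call the resulting level $2r-1$. Each level above $2m$ has at most $n$ members.

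In state $y\in Y$, the caller chooses some $i\in[n]$. With probability $U(i,y)$ it continues from $a_i$. Otherwise it enters a state from which it never earns a reward. Since $h$ earns nothing,

$$V_{2r-1}(y,\sigma,b_x)=\max_i\,U(i,y)\,V_{2r-1}(a_i,\sigma,b_x).$$

This lies between $U(x,y)$ and $\max\{U(x,y),\delta\}$. Identifying $x$ with $b_x$ proves Theorem 3. The first two turns may be chosen freely.

For the first part of the corollary, put $q=2^{2/\delta}$. Apply the construction to $U((s,c),w)=\mathbf 1[c=w_s]$, with $(s,c)\in[n]\times[q]$ and $w\in[q]^n$. As before, the caller draws $w$, and then $h$ draws $s$ and chooses $c$. The optimal value is 1. With at most $2^n$ labels, Fano's inequality gives

$$n\ge I(w;\Lambda\mid\rho)\ge n\big(\Pr(c=w_s)\log q-1\big).$$

Thus $\Pr(c=w_s)\le\delta$, and the value is at most $2\delta$.

For the second part, let $G$ be an $n\times n$ Hadamard matrix, and take $U(x,y)=(1+G_{xy})/2$ and $\delta=1/8$. The supposed approximation gives a matrix of rank at most $d+1$ whose entries are within $1/2$ of those of $G$. Every singular value of $G$ is $\sqrt n$, so the Eckart–Young theorem gives $n(n-d-1)\le n^2/4$. ∎

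### Proof of Theorem 4

*Upper bound.* We show that running the algorithm with accuracy $\varepsilon$ loses at most $3\varepsilon$. The empirical model satisfies the assumptions of Theorem 1, so its profiles can be rounded to the same sets $Z_j$.

Fix an even turn $j$, a table $L\in Z_{j-1}$, and a state-action pair in that turn. The values that the algorithm computes at the possible successors depend only on samples taken at later states. By acyclicity, they are independent of the samples for this pair. The reward plus the successor's value lies in $[0,2r]$. Put $\xi=\varepsilon/(rH)$. By Hoeffding's inequality, its empirical mean is within $\xi$ of its true mean except with probability $2\exp(-M\xi^2/(2r^2))$.

Each relevant set of tables has logarithmic size at most $T_{2r-3}(C_k\varepsilon^{-(k-1)/2})$. For the stated $M$, a union bound makes all these estimates accurate with probability $1-\delta$. This event does not refer to a caller.

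On this event, backward induction within a turn gives two facts for every entry state and every $L$. The true maximum in Equation 2, with the learned labels at the exits, exceeds the computed profile by at most $H\xi$. The true value of the computed policy falls short of that profile by at most $H\xi$.

Given any caller, compute its labels from its own model, and define $W_j$ as before. Lemma 1 applies with $e_j=\eta_j$ in odd turns and $e_j=\eta_j+\varepsilon/r$ in even turns. The loss is at most $3\varepsilon$.

*Lower bound.* Use the family indexed by $[n]\times\{0,1\}$ from the proof of Theorem 2. For an unknown, uniformly random $w\in\{0,1\}^n$, the first call offers two actions. Each draws $s$ uniformly. Action 0 then ends in $b_{(s,w_s)}$, and action 1 in $b_{(s,1-w_s)}$. For each $y\in\{0,1\}^n$ there is a caller that moves directly to $\mathrm{choose}(S_y)$.

Suppose the learner samples these actions at most $2\varepsilon n$ times. Fix its random bits and the simulator's, including the $\lfloor2\varepsilon n\rfloor$ positions $s$ to be drawn. Let $D$ be the set of these positions. Let $w'$ be $w$ with every bit outside $D$ flipped. The learner outputs the same rule for $w$ and $w'$.

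Consider the caller $y$ that is the complement of $w'$, and let $P$ be the probability that the rule selects action 1 for it.

- Under $w'$, action 1 has value 1 and action 0 has value at most $1-8\varepsilon$. Reusability requires $P\ge7/8$.
- Under $w$, the word $y$ agrees with $w$ outside $D$. Action 0 has value at least $1-2\varepsilon$. For $\varepsilon\le1/8$, action 1 has value at most $1-8\varepsilon(1-2\varepsilon)\le1-6\varepsilon$. Reusability requires $1-6\varepsilon P\ge1-3\varepsilon$, so $P\le1/2$.

The rule thus fails for at least one of $w$ and $w'$. Since $w\mapsto w'$ is an involution, the probability of success is at most $1/2$. A successful learner therefore needs more than $2\varepsilon n$ samples. For small $\varepsilon$ we have $2^{u/2}\ge1/\varepsilon$, and Equation 5 gives $2\varepsilon n\ge T_{2r-3}(u/2)$. ∎

### Proof of Theorem 5

*Lower bound.* Let the observations reveal everything except the last register value. The subroutine finishes turn 2 holding an index $p$, earns $\frac12(1-\|p\|_2^2)$, and writes a hidden $\tau$ drawn from $p$. In turn 1 the caller settles on an index $p'$ and then receives its quadratic score.

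No choice is made after any observation that depends on $\tau$. The program is therefore equivalent to a fully observed one with terminal payoff $1-\frac12\|p-p'\|_2^2$. This places the family of Equation 4 at level 1, with the roles of the sides exchanged.

With $m$ and $u$ as in the proof of Theorem 2, Lemma 3 gives a family at level $2r-1$ with gap $8\varepsilon$ and size at least $256\,T_{2r-2}(u)$. Add the same first two turns, with $n=\lceil3T_{2r-2}(u)\rceil$. The entropy argument gives $\log N\ge n/3\ge T_{2r-2}(u)$.

*Upper bound.* Let $\theta\in[k]^{2r}$ list the register values passed between turns, and put $K=k^{2r}$. Each side reads $r$ of these values and writes the other $r$.

For a complete history $x$ of the caller, let $A_x(\theta)$ be the probability that it produces the observations in $x$ and its outputs in $\theta$, when supplied with the choices in $x$ and its inputs in $\theta$. This is a sum over its hidden trajectories. Let $A'_x(\theta)$ be the same sum with each trajectory weighted by its total reward. Define $B_y$ and $B'_y$ likewise for a complete history $y$ of $h$.

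For a deterministic completion $\pi$, let $\chi_\pi(x,y)$ indicate that the choices in $x$ and $y$ agree with $\pi$. The value of $\pi$ is

$$\sum_{x,y}\chi_\pi(x,y)\sum_\theta\big(A'_x(\theta)B_y(\theta)+A_x(\theta)B'_y(\theta)\big).\tag{6}$$

Now cut the register, and give each side independent, uniform, hidden inputs. With its own history as its state, each side becomes a fully observed finite acyclic MDP whose dynamics are independent of the other side. The pair $(x,y)$ has probability $\chi_\pi(x,y)\|A_x\|_1\|B_y\|_1/K$. Every history that is possible in the original program remains possible. For histories with nonzero norm, put

$$\phi(x)=\frac{(A'_x,A_x)}{\|A_x\|_1},\qquad \psi(y)=\frac{(B_y,B'_y)}{\|B_y\|_1}.$$

Both vectors lie in $[0,r+1]^{2K}$. Give the cut program the terminal payoff $V_0=K\langle\phi(x),\psi(y)\rangle$ and no other reward. By Equation 6, every completion has the same value in the two programs. It therefore suffices to abstract the cut program.

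Round the coordinates of $\phi$ and $\psi$ down to multiples of $\varepsilon/(16K^2(r+1))$, obtaining $\hat\phi$ and $\hat\psi$. This changes the payoff by at most $\varepsilon/4$. Let $z_{-1}(x)=\hat\phi(x)$, and let $z_0(y)$ be the table $\hat\phi\mapsto K\langle\hat\phi,\hat\psi(y)\rangle$. Then $|Z_0|=O(\varepsilon^{-2K})$, with a constant depending on $k$ and $r$.

For $j\ge1$, define labels by Equation 2 without the register, rounding entries down to multiples of $\varepsilon/2^{j+2}$. All entries lie in $[0,2K^2(r+1)^2]$. Lemma 1 with $e_0=\varepsilon/4$ and $e_j=\varepsilon/2^{j+2}$ shows that the labeled completion is $\varepsilon$-optimal.

For $1\le j\le2r-1$ we have $\log|Z_j|\le\lambda|Z_{j-1}|$, where $2\le\lambda=O(\log(1/\varepsilon))$. Put $u=2\lambda|Z_0|$. We claim that $|Z_j|\le T_j(u)/(2\lambda)$. This holds for $j=0$, and if it holds for $j$, then

$$|Z_{j+1}|\le\sqrt{T_{j+1}(u)}\le T_{j+1}(u)/(2\lambda),$$

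because $T_{j+1}(u)\ge2^{2\lambda}\ge4\lambda^2$. Finally, $u\le\varepsilon^{-(2K+1)}$ for small $\varepsilon$. ∎
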